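# Cross-validation in semi-functional partial linear regression with measurement error: How much attenuation comes back?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the $k$NN estimator, corrected for attenuation, of the linear coefficient in a semi-functional partial linear model with measurement error. We ask what it converges to when the number of neighbours and the semi-metric are chosen by ordinary cross-validation. It can be inconsistent, and we obtain sharp inner and outer bounds for the set of its possible limits. For a scalar covariate with noise-to-signal ratio $\rho$, the uncorrected estimator shrinks the coefficient by the factor $1/(1+\rho)$. The corrected and cross-validated one can shrink it by any factor down to $e^{-2\rho}$ under every regular design, and down to $(1-\rho)/(1+\rho)$ under some. Both constants are optimal. We also identify the only penalty on the coefficient that restores consistency, and give a selector that preserves asymptotic normality and the law of the iterated logarithm.

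## 1 Introduction

In functional data analysis, a scalar response is often explained by a few real covariates together with a curve (see Ferraty and Vieu, 2006). A usual tool is then the Semi-Functional Partial Linear (SFPL) model of Aneiros-Pérez and Vieu (2006),
$$Y=X^\top\beta_0+m(\mathcal X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X,\mathcal X)=0. \tag{1}$$
Here $X\in\mathbb R^p$, the curve $\mathcal X$ takes values in a set $S_{\mathcal F}$, and $m$ is unknown. In the SFPL Measurement Error (SFPLME) model, $X$ is only seen through
$$W=X+U, \tag{2}$$
where $U$ is centred, independent of $(X,\mathcal X,Y)$, and has known covariance matrix $\Sigma$.

For real $\mathcal X$, Liang, Härdle and Carroll (1999) estimated $\beta_0$ by combining kernel smoothing with the correction for attenuation. Zhu, Zhang and Zhu (2020) treated functional $\mathcal X$. Novo, Aneiros and Vieu (2024) used $k$ nearest neighbours ($k$NN), and obtained asymptotic normality and a law of the iterated logarithm. Their theorem concerns a given semi-metric and a deterministic $k$. In their numerical work, both are selected by cross-validation on a sample which contains $W$ in place of $X$. It is therefore natural to ask: *does the correction for attenuation survive cross-validation, and if not, how much of the bias can come back?*

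To see why there is a problem, put $g(\mathcal X)=\mathbb E(X\mid\mathcal X)$, $\eta=X-g(\mathcal X)$, $B=\mathbb E\eta\eta^\top$, $\sigma^2=\mathbb E\varepsilon^2$ and $\|y\|_M^2=y^\top My$. With perfect smoothing, the residuals at a trial value $\beta$ have mean square
$$r(\beta)=\sigma^2+\|\beta-\beta_0\|_B^2+\|\beta\|_\Sigma^2 . \tag{3}$$
This is smallest at $\beta_N=(B+\Sigma)^{-1}B\beta_0$, the limit of the naive (uncorrected) estimator. Poor smoothing biases the estimator of $\beta_0$ (Speckman, 1988), and a bias towards $\beta_N$ lowers (3). The gain can exceed the loss of fit, in which case cross-validation prefers the poor smoother.

Cross-validated $k$NN regression without measurement error was studied by Li (1987) and Azadkia (2019). For functional data, Kara et al. (2017) obtained rates which are uniform over a restricted range of $k$. Delaigle and Hall (2008) and Dong, Otsu and Taylor (2023) select bandwidths when the smoothed covariate is itself mismeasured, which is a different problem. In partial linear models, corrected sums of squares have been used to select variables (Liang and Li, 2009; Li, Jia and Song, 2026).

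The closest work is that of Datta and Zou (2017, 2020). They gave an example in which ordinary cross-validation makes an error-corrected Lasso inconsistent, and they repaired it by correcting the criterion. The observation that validation on mismeasured covariates rewards shrinkage, and that repair, are theirs. The Lasso penalty, however, shrinks the coefficient directly. Here the tuning parameters act only on the nuisance functions, and any movement of the coefficient must be paid for in lack of fit. This paper solves the resulting trade-off. For every $p$, it determines exactly which limits can occur under some design and which can occur under every design. To our knowledge, neither these results nor the inconsistency itself were known for partial linear models, even with real $\mathcal X$.

Section 2 defines the estimators and Section 3 lists the assumptions. The main results are in Section 4. Section 5 illustrates them by exact calculations, and Section 6 concludes. The Appendix contains the technical lemmas and the proofs.

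## 2 The cross-validated $k$NN-based estimators

Let $(W_i,\mathcal X_i,Y_i)$, $i=1,\dots,n$, be iid observations from (1)–(2). We write
$$Z_i=(W_i^\top,Y_i)^\top,\quad f=(g^\top,\,g^\top\beta_0+m)^\top,\quad e_i=Z_i-f(\mathcal X_i),\quad a_\beta=(-\beta^\top,1)^\top,$$
and $y^{\otimes2}=yy^\top$. Thus $\mathbb E(e_i\mid\mathcal X_i)=0$, and $S_0=\mathbb Ee_1^{\otimes2}$ satisfies $a_\beta^\top S_0a_\beta=r(\beta)$. Matrices of order $p+1$ are split into blocks of sizes $p$ and $1$.

Let $d_0,\dots,d_{\bar q}$ ($\bar q\ge0$) be the candidate semi-metrics, and $K$ a kernel. Given $(q,k)$, let $H_i$ be the $d_q$-distance from $\mathcal X_i$ to its $k$th nearest sample curve, itself included. Put
$$\omega_{ij}=\frac{K(d_q(\mathcal X_i,\mathcal X_j)/H_i)}{\sum_lK(d_q(\mathcal X_i,\mathcal X_l)/H_i)},\qquad \widehat S=\frac1n\sum_i\Big(Z_i-\sum_j\omega_{ij}Z_j\Big)^{\otimes2}.$$
The estimator of Novo et al. (2024) is
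$$\widehat\beta_{q,k}=(\widehat S_{11}-\Sigma)^{-1}\widehat S_{12}. \tag{4}$$

The leave-one-out weights are $w_{ii}=0$ and $w_{ij}=\omega_{ij}/(1-\omega_{ii})$ for $j\neq i$. Put $\widehat f_i=\sum_jw_{ij}Z_j$ and $\check S=n^{-1}\sum_i(Z_i-\widehat f_i)^{\otimes2}$. The ordinary cross-validation criterion is
$$CV(q,k)=\frac1n\sum_i\Big\{Y_i-W_i^\top\widehat\beta_{q,k}-\sum_jw_{ij}(Y_j-W_j^\top\widehat\beta_{q,k})\Big\}^2=a_{\widehat\beta_{q,k}}^\top\check S\,a_{\widehat\beta_{q,k}}. \tag{5}$$
We also consider the joint criterion
$$J(q,k)=\frac1n\sum_i\|Z_i-\widehat f_i\|^2+\frac1k. \tag{6}$$
Both are minimised over $0\le q\le\bar q$ and $k_n^-\le k\le k_n^+$, with ties broken arbitrarily. The resulting versions of (4) are denoted by $\widehat\beta_{CV}$ and $\widehat\beta_J$.

**Remark 2.1.** Novo et al. (2024) do not display their criterion. We take (5) because it is the standard one in partial linear regression (see, for instance, González-Manteiga, Henry and Rodriguez, 2010, Section 4.1). Criterion (6) follows the familiar idea of tuning the regressions of $W$ and $Y$ on $\mathcal X$ rather than the final fit (see Chernozhukov et al., 2018).

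## 3 Technical assumptions

Let $\varphi_{q,\chi}(h)=\mathbb P(d_q(\chi,\mathcal X)\le h)$, and let $\mathcal G_q$ be the $\sigma$-field generated by the variables $d_q(\chi,\mathcal X)$, $\chi\in S_{\mathcal F}$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ refer to the law of $\mathcal X$. For all $q$ and all $\chi\in S_{\mathcal F}$, we assume:

**(A1)** $(S_{\mathcal F},d_q)$ is separable. The function $\varphi_{q,\chi}$ is continuous, vanishes at $0$, and is strictly increasing while it is less than $1$.

**(A2)** $K$ is nonnegative, bounded, zero outside $[0,1]$ and continuous on $[0,1)$. For a constant $c>0$, $\mathbb EK(d_q(\chi,\mathcal X)/h)\ge c\,\varphi_{q,\chi}(h)$ for all $h>0$.

**(A3)** $f$ is bounded and $d_0$-continuous. Moreover, $\mathbb E(f(\mathcal X)\mid\mathcal G_q)=f_q(\mathcal X)$ for a bounded $d_q$-continuous function $f_q$, with $f_0=f$.

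**(A4)** $B$ is positive definite, and $\sup_\chi\mathbb E(\|e_1\|^j\mid\mathcal X_1=\chi)<\infty$ for all $j\geq1$.

**(A5)** $n^\gamma\le k_n^-\le k_n^+\le n$ for some $\gamma>0$, with $k_n^-/n\to0$ and $k_n^+/n\to t_+\in[0,1]$.

**(A6)** There is $\psi_1:S_{\mathcal F}\to[0,1]$, continuous for every $d_q$, such that $\psi_1(\mathcal X)$ is uniform.

For $0<t<1$ let $h_t=\varphi_{q,\chi}^{-1}(t)$, and let $h_1=\lim_{t\uparrow1}h_t\le\infty$. The population version of the smoother with $k/n=t$ is
$$T_{q,t}u(\chi)=\langle\pi_{q,t,\chi},u\rangle,\qquad \pi_{q,t,\chi}=\frac{K(d_q(\chi,\cdot)/h_t)}{\mathbb EK(d_q(\chi,\mathcal X)/h_t)}.$$
We let $T_{q,0}$ be conditional expectation given $\mathcal G_q$, so that $T_{q,0}f=f_q$.

Two further conditions will describe the extreme cases.

**(L)** (*Loss of information.*) $\bar q\ge1$, and there is a $d_0$-continuous $\psi_2:S_{\mathcal F}\to[0,1]$ such that $\psi_2(\mathcal X)$ is uniform and independent of $\mathcal G_q$ for each $q\ge1$.

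**(O)** (*Ordered smoother.*) $\bar q=0$, and $t\mapsto\|u-T_{0,t}u\|_2$ is nondecreasing for every bounded continuous $u$.

**Remark 3.1.** No entropy condition or small-ball rate is imposed. For nonincreasing $K$, the inequality in (A2) holds if $K(1)>0$. It also holds if $K(1/2)>0$ and the ratios $\varphi_{q,\chi}(h/2)/\varphi_{q,\chi}(h)$ are bounded away from zero. Assumption (A3) says that one candidate, labelled $d_0$, is adequate; the statistician need not know which. With a single semi-metric, (A6) is automatic: take $\psi_1=\varphi_{0,\chi}(d_0(\chi,\cdot))$. Condition (L) is modelled on semi-metrics based on derivatives, which ignore the level of a curve. Condition (O) is a version of the ordering of Kneip (1994). Examples of both are given in Section 5.

## 4 Asymptotic results

The smoothing error is summarised by the matrix
$$D_{q,t}=\mathbb E\{f(\mathcal X)-T_{q,t}f(\mathcal X)\}^{\otimes2},\qquad D_{0,0}=0.$$
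For any positive semidefinite $D$ (written $D\succeq0$), put $M(D)=B+D_{11}$. Define $b(D)$ and $P(D)$ by completing the square:
$$Q_D(\beta):=\|\beta-\beta_0\|_B^2+a_\beta^\top Da_\beta=P(D)+\|\beta-b(D)\|^2_{M(D)}. \tag{7}$$
If $\widehat S=\check S=S_0+D$, then (4) equals $b(D)$ and (5) equals
$$R(D)=r(b(D))+a_{b(D)}^\top Da_{b(D)}=\sigma^2+P(D)+\|b(D)\|_\Sigma^2. \tag{8}$$
Let $\mathcal L$ be the set of values of $b(D_{q,t})$ at the minimisers of $R(D_{q,t})$ over $0\le q\le\bar q$, $0\le t\le t_+$.

Now fix $\beta_0$, the law of $(\mathcal X,\eta,\varepsilon,U)$, the semi-metrics, the kernel and the range of $k$, and let only $(g,m)$ vary. A vector $\beta$ is *attainable* if, for each $\delta>0$, some pair $(g,m)$ satisfying (A3) gives $\limsup_n\|\widehat\beta_{CV}-\beta\|\le\delta$ a.s. The attainable vectors form a closed set $\mathcal A$. We compare it with the ellipsoid
$$\mathcal E=\{\beta:r(\beta)\le r(\beta_0)\}=\{\beta:\|\beta-\beta_N\|_{B+\Sigma}\le\|\beta_0-\beta_N\|_{B+\Sigma}\}$$
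and with the set
$$\mathcal U=\text{closure of }\Big\{e^{-2\Delta_L\Sigma}\cdots e^{-2\Delta_1\Sigma}\beta_0:\ L\ge1,\ \Delta_l\succeq0,\ \sum_l\Delta_l\preceq B^{-1}\Big\}.$$
Both depend only on $(\beta_0,B,\Sigma)$. Our main result is the following.

**Theorem 4.1.** *Under assumptions (A1)–(A6):*

*(i) $\operatorname{dist}(\widehat\beta_{CV},\mathcal L)\to0$ a.s., and $\mathcal L\subset\mathcal E$. In particular, $\mathcal A\subset\mathcal E$.*

*(ii) If (L) holds, then $\mathcal A=\mathcal E$, even when $t_+=0$.*

*(iii) If $t_+>0$, then $\mathcal U\subset\mathcal A$.*

*(iv) If $t_+>0$ and (O) holds, then $\mathcal A=\mathcal U$.*

**Remark 4.2.** For $t_+>0$, as the law of the curve, the semi-metrics and the kernel vary, the union of the sets $\mathcal A$ is exactly $\mathcal E$ and their intersection is exactly $\mathcal U$. If $p=1$ and $\rho=\Sigma/B$, then
$$\beta_N=\frac{\beta_0}{1+\rho},\qquad \mathcal U=\beta_0\,[e^{-2\rho},1],\qquad \mathcal E=\beta_0\Big[\frac{1-\rho}{1+\rho},1\Big].$$
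For every $p$, the point of $\mathcal E$ opposite to $\beta_0$ has exactly twice the bias of the naive estimator. For $p=1$ and $\rho>1$, the limit can have the wrong sign.

The set $\mathcal U$ always contains $\beta_N$. To see this, take $\Delta=B^{-1/2}F(B^{-1/2}\Sigma B^{-1/2})B^{-1/2}$ with $F(x)=\log(1+x)/(2x)$ and $F(0)=1/2$. Then $e^{-2\Delta\Sigma}=(B+\Sigma)^{-1}B$. Since $2\Delta\preceq B^{-1}$, the twice attenuated vector $\{(B+\Sigma)^{-1}B\}^2\beta_0$ is also in $\mathcal U$.

**Remark 4.3.** The failure is not confined to exceptional pairs $(g,m)$. By (8), $\beta_0\notin\mathcal L$ as soon as $R(D_{q,t})<r(\beta_0)$ for some $q$ and some $t\le t_+$. This condition is open for the uniform norm of $f$.

The next result solves the simplest confounded model, in which the curve acts on $X$ and $Y$ through the same function.

**Theorem 4.4.** *Assume (A1)–(A5), with $p=1$, $\bar q=0$, $\beta_0\ne0$, $\rho=\Sigma/B>0$ and $m=-\kappa\beta_0g$.*

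*(i) Let $G^*=\max_{t\le t_+}\|g-T_{0,t}g\|_2^2$. If $0<\kappa<2\rho$, then*
$$\widehat\beta_{CV}\to\beta_0\max\Big\{\frac{\kappa}{2\rho},\ 1-\frac{\kappa G^*}{B+G^*}\Big\}\quad a.s.$$
*For all other $\kappa$, $\widehat\beta_{CV}\to\beta_0$ a.s.*

*(ii) Let $0<\kappa<2\rho$ and $t_+=0$. Put $G_{n,k}=n^{-1}\sum_i\{g(\mathcal X_i)-\sum_jw_{ij}g(\mathcal X_j)\}^2$ and $G_n^*=\max_kG_{n,k}$. Suppose that, for some $\delta_0>0$, $G_n^*\ge n^{\delta_0}(1/k_n^-+n^{-1/2})$ for all large $n$, a.s. Then*
$$|\widehat\beta_{CV}-\beta_0|\sim\max_{k_n^-\le k\le k_n^+}|\widehat\beta_{0,k}-\beta_0|\sim\kappa|\beta_0|G_n^*/B\quad a.s.$$

Thus imposing $k=o(n)$ restores consistency in this model, but cross-validation then selects, asymptotically, the worst candidate in the range. We turn to remedies.

**Theorem 4.5.** *Under assumptions (A1)–(A5):*

*(i) Let $\mathrm{pen}:\mathbb R^p\to\mathbb R$ be continuous, and select $(q,k)$ by minimising $CV(q,k)+\mathrm{pen}(\widehat\beta_{q,k})$. If $\mathrm{pen}(\beta)=-\beta^\top\Sigma\beta+\text{const}$, the resulting estimator converges to $\beta_0$ a.s. Under (L), no other $\mathrm{pen}$ gives consistency for all $(\beta_0,g,m)$.*

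*(ii) Let $\zeta_i=(\eta_i+U_i)(\varepsilon_i-U_i^\top\beta_0)+\Sigma\beta_0$ and $\ell_n=\min_{q,k}\{n^{-1}\sum_i\|\widehat f_i-f(\mathcal X_i)\|^2+1/k\}$. Then $\ell_n\to0$ a.s., and*
$$\widehat\beta_J-\beta_0=B^{-1}\frac1n\sum_i\zeta_i+O(\ell_n+n^{-3/4})\quad a.s.$$

*(iii) Let $V=B^{-1}\operatorname{Cov}(\zeta_1)B^{-1}$. If $\ell_n=o(n^{-1/2})$ a.s., then $\sqrt n(\widehat\beta_J-\beta_0)\to N(0,V)$ in distribution, and for $j=1,\dots,p$*
$$\limsup_n\Big(\frac{n}{2\log\log n}\Big)^{1/2}|\widehat\beta_{J,j}-\beta_{0j}|=V_{jj}^{1/2}\quad a.s.$$
*The condition on $\ell_n$ holds if $f$ is $\alpha$-Hölder for $d_0$, $\inf_\chi\varphi_{0,\chi}(h)\ge ch^s$ for small $h$ with $0<s<2\alpha$, and the range contains a sequence $k_n\asymp n^{2\alpha/(2\alpha+s)}$.*

**Remark 4.6.** The penalty in (i) is the analogue of the correction of Datta and Zou. The linear term in (ii) is the one found by Novo et al. (2024). Here it is obtained with data-driven $(q,k)$, without sample splitting, and over a range which may contain inconsistent candidates. For small-ball probabilities of order $h^s$, their conditions on $k$ are compatible only if $s<\alpha$, whereas (iii) needs $s<2\alpha$. This is still a low-dimensional condition, and we do not claim that it is optimal.

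## 5 An illustration

The numbers in this section are limits computed from Section 4, not simulation results.

### 5.1 The designs

*Parabolas.* Let $\mathcal X(v)=A_1(v-1/2)^2+A_2$ for $v\in[0,1]$, with $(A_1,A_2)$ uniform on a rectangle. Let $d_q$ ($q=0,1,2$) be the $L^2$ distance between $q$th derivatives, and $K(u)=1.5(1-u^2)$. These are the curves, semi-metrics and kernel used by Novo et al. (2024), with a different law for the coefficients. Assumptions (A1) and (A2) follow from the convexity of the rectangle, and (A3) holds for every continuous $f$. Rescaling $A_1$ and $A_2$ gives $\psi_1$ and $\psi_2$. So (L) holds and $\mathcal A=\mathcal E$.

*Waves.* Let $\mathcal X(v)=\cos2\pi(v-\Theta)$ with $\Theta$ uniform on $\mathbb R/\mathbb Z$. Let $d_0$ be the arc distance between phases, and $K(u)=(1-u)^2$. Then (A1) and (A2) hold, and $T_{0,t}$ multiplies the $j$th Fourier coefficient by $\Phi(\pi|j|t)$, where $\Phi(x)=6(x-\sin x)/x^3$ and $\Phi(0)=1$. We have
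$$\Phi'(x)=6\{3\sin x-x(2+\cos x)\}/x^4\le0,$$
because $x-3\sin x/(2+\cos x)$ vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$. So (O) holds, and $\mathcal A=\mathcal U$ when $t_+>0$.

### 5.2 The results

**Table 1.** Infimum of the limiting ratio estimate$/\beta_0$, for $p=1$ and $t_+>0$.

| Procedure | Formula | $\rho=0.1$ | $0.2$ | $0.4$ | $1$ | $2$ |
|---|---|---|---|---|---|---|
| Naive, well tuned | $1/(1+\rho)$ | 0.909 | 0.833 | 0.714 | 0.500 | 0.333 |
| $\widehat\beta_{CV}$, model of Theorem 4.4 | $1/(1+2\rho)$ | 0.833 | 0.714 | 0.556 | 0.333 | 0.200 |
| $\widehat\beta_{CV}$, waves | $e^{-2\rho}$ | 0.819 | 0.670 | 0.449 | 0.135 | 0.018 |
| $\widehat\beta_{CV}$, parabolas | $(1-\rho)/(1+\rho)$ | 0.818 | 0.667 | 0.429 | 0 | −0.333 |
| $\widehat\beta_J$ | $1$ | 1 | 1 | 1 | 1 | 1 |

Simple models already show the effect. In the first design take $B=\operatorname{Var}A_2=\beta_0=1$, $\Sigma=0.4$, $t_+=0$, and
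$$X=A_2+\eta,\qquad m(\mathcal X)=\int_0^1\mathcal X'(v)^2dv-0.6A_2.$$
The limiting criterion is $\sigma^2+0.4$ for $q=0$. For $q\ge1$ we have $Q_{D_{q,0}}(\beta)=(\beta-1)^2+(\beta-0.4)^2$, and the criterion is $\sigma^2+0.376$. Cross-validation therefore discards the only adequate semi-metric, and $\widehat\beta_{CV}\to0.7$. This is worse than the naive limit $0.714$.

In the second design take $g=\cos2\pi\Theta$ and $m=-\kappa\beta_0g$ with $0<\kappa<2\rho$, and let $n^{1/2}\le k\le n^{0.95}$. Since $1-\Phi(x)\sim x^2/20$, Lemmas A.3 and A.5 give $G_n^*\asymp n^{-1/5}$. The error of $\widehat\beta_{CV}$ then has exact order $n^{-1/5}$, while $\widehat\beta_J$ is $\sqrt n$-normal over the same range.

Finally, if $g$ is constant then $b(D_{q,t})=\beta_0$ for all $(q,t)$. The inconsistency therefore cannot appear in a simulation where $X$ is drawn independently of the curve.

## 6 Concluding comments

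Correcting the estimator for attenuation is not enough if the tuning criterion is left uncorrected. Under every design covered by our assumptions, the choice of $k$ can bring back more than the original bias. The choice of the semi-metric can double that bias, and nothing worse is possible. Criterion (6) avoids the problem at no extra computational cost.

We have not treated bounded $k$ or estimated $\Sigma$. We also do not know when the penalised criterion of Theorem 4.5(i) preserves asymptotic normality.

## Appendix A: Proofs

A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Polynomially many such statements, with uniform constants, hold together w.o.p. By the Borel–Cantelli lemma, they then hold a.s. for all large $n$. The letter $C$ denotes a generic constant.

### A.1 Technical lemmas

**Lemma A.1** (Whittle, 1960). *Let $j\ge2$, and let $V_1,\dots,V_n$ be independent and centred, with $\mathbb E|V_i|^{2j}\le C_0$. Then, with $C$ depending only on $j$ and $C_0$,*
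$$\mathbb E\Big|\sum_ic_iV_i\Big|^j\le C\Big(\sum_ic_i^2\Big)^{j/2},\qquad \mathbb E\Big|\sum_{i\ne l}c_{il}V_iV_l\Big|^j\le C\Big(\sum_{i\ne l}c_{il}^2\Big)^{j/2}.$$

Suppose that all moments are bounded, and let $\delta>0$. By Markov's inequality, each of these sums is w.o.p. at most $n^\delta$ times the Euclidean norm of its coefficients.

**Lemma A.2.** *Assume (A1)–(A3). Then $\pi_{q,t,\chi}\le C/t$, and $t\mapsto\pi_{q,t,\chi}$ is continuous from $(0,1]$ to $L^2$. Moreover, $t\mapsto T_{q,t}f$ is continuous on $[0,1]$, pointwise and in $L^2$. The same holds with any bounded $d_q$-continuous function in place of $f$.*

*Proof.* The denominator of $\pi_{q,t,\chi}$ is at least $ct$. By (A1), $h_t$ is continuous in $t$ and spheres have probability zero, so dominated convergence gives continuity on $(0,1]$. Since $\pi_{q,t,\chi}(\mathcal X)$ is $\mathcal G_q$-measurable, $T_{q,t}f=T_{q,t}f_q$. As $t\to0$ we have $h_t\to0$, and hence $T_{q,t}f_q(\chi)\to f_q(\chi)$. Continuity in $L^2$ follows by boundedness. $\square$

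**Lemma A.3.** *Assume (A1)–(A5), and put $\tau_i=\varphi_{q,\mathcal X_i}(H_i)$. For each $\delta>0$, w.o.p. and for all $i$, $q$ and $n^\gamma\le k\le n$,*
$$\Big|\frac{n\tau_i}{k}-1\Big|\le\delta,\qquad \max_j(\omega_{ij}+w_{ij})\le \frac Ck,\qquad \|\widehat f_i-T_{q,\tau_i}f(\mathcal X_i)\|\le \frac{n^\delta}{\sqrt k}.$$

*Proof.* Fix $i,q,k$. Given $\mathcal X_i$, the variable $\tau_i$ is the $(k-1)$th order statistic of $n-1$ independent uniforms. The first bound is then Chernoff's inequality.

Condition also on $H_i$ and on the set of the $k-2$ indices $j\ne i$ with $d_q(\mathcal X_i,\mathcal X_j)<H_i$. The corresponding pairs $(\mathcal X_j,Z_j)$ are iid, with the law of $(\mathcal X,Z)$ conditioned on $d_q(\mathcal X_i,\mathcal X)<H_i$ (see Kaufmann and Reiss, 1992). Their kernel values $K_j$ are bounded and have mean at least $c$. By Hoeffding's inequality their sum exceeds $ck/2$ w.o.p., which gives the second bound.

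The vectors $K_j\{Z_j-T_{q,\tau_i}f(\mathcal X_i)\}$ are conditionally centred, with uniformly bounded moments. By Lemma A.1 their sum is $O(n^{\delta/2}k^{1/2})$ w.o.p. The point on the sphere contributes $O(1+\max_j\|Z_j\|)$, which is $O(n^{\delta/2})$ w.o.p. Dividing by the sum of the kernel values gives the third bound. $\square$

**Lemma A.4.** *Assume (A1)–(A5). For each $\delta>0$, w.o.p. and for all $q$ and $n^\gamma\le k\le n$,*
$$\|\check S-S_0-D_{q,k/n}\|\le\delta,\qquad \|\widehat S-\check S\|\le C/k.$$

*Proof.* Let $\varpi_q(\chi,\cdot)$ be the modulus of continuity of $t\mapsto T_{q,t}f(\chi)$. Take a finite grid of $[0,1]$ with mesh $\delta'$, and let $t$ be the grid point nearest to $k/n$. By Lemma A.3,
$$\frac1n\sum_i\|\widehat f_i-T_{q,t}f(\mathcal X_i)\|^2\le o(1)+\frac2n\sum_i\varpi_q(\mathcal X_i,2\delta')^2 .$$
The averages on the right and the averages $n^{-1}\sum_i\{Z_i-T_{q,t}f(\mathcal X_i)\}^{\otimes2}$ are finite in number and have iid terms. By Lemma A.1 they are w.o.p. within $\delta'$ of their means.

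The means of the first kind tend to $0$ with $\delta'$, by Lemma A.2 and dominated convergence. Those of the second kind equal $S_0+D_{q,t}$, which is continuous in $t$. For small $\delta'$, the Cauchy–Schwarz inequality now gives the first claim. The second follows from the identity $\widehat S=n^{-1}\sum_i(1-\omega_{ii})^2(Z_i-\widehat f_i)^{\otimes2}$. $\square$

For the next lemma, put $\xi_i=f(\mathcal X_i)-\widehat f_i$, $\nu_i=\sum_jw_{ij}e_j$ and $\Lambda=n^{-1}\sum_i\|\xi_i\|^2+1/k$. Then
$$\check S=\bar S+\frac1n\sum_i\xi_i^{\otimes2}+\Xi,\qquad \bar S=\frac1n\sum_ie_i^{\otimes2},\qquad \Xi=\frac1n\sum_i(e_i\xi_i^\top+\xi_ie_i^\top). \tag{9}$$

**Lemma A.5.** *Assume (A1)–(A5). For each $\delta>0$, w.o.p. and for all $q$ and $n^\gamma\le k\le n$,*
$$\max_i\|\nu_i\|\le n^\delta k^{-1/2},\qquad \|\Xi\|\le n^{\delta-1/2}\Lambda^{1/2}.$$

*Proof.* Condition on all the curves. By Lemma A.3 we may assume that $\sum_jw_{ij}^2\le C/k$. Lemma A.1 gives the first bound.

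The vectors $\xi_i+\nu_i$ depend only on the curves. For fixed $y\in\mathbb R^{p+1}$,
$$\frac n2\,y^\top\Xi y=\sum_i(y^\top e_i)\,y^\top(\xi_i+\nu_i)-\sum_{i\ne j}w_{ij}(y^\top e_i)(y^\top e_j).$$
By Lemma A.1, the absolute value of the right-hand side is w.o.p. at most
$$Cn^{\delta/3}\Big\{\Big(\sum_i\|\xi_i+\nu_i\|^2\Big)^{1/2}+(n/k)^{1/2}\Big\}\le Cn^{2\delta/3}(n\Lambda)^{1/2},$$
where we used the first bound with $\delta/3$. Finitely many vectors $y$ control the symmetric matrix $\Xi$. $\square$

The last two lemmas are the core of Theorem 4.1(iii)–(iv). An *increasing path* is a continuous map $s\mapsto D(s)$, defined on an interval $[0,s_*]$, with $D(0)=0$ and $D(s)\preceq D(s')$ for $s\le s'$. The first lemma shows that every design can imitate every such path.

**Lemma A.6.** *Assume (A1), (A2), (A6) and $t_+>0$. For every increasing path and every $\delta>0$, there is an $f$ satisfying (A3) such that each $D_{q,t}$ with $t\le t_+$ is within $\delta$ of the path, and $\|D_{0,t_+}-D(s_*)\|\le\delta$.*

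*Proof.* Cut the path into increments of operator norm at most $\delta/10$, and decompose each increment spectrally. This gives vectors $v_1,\dots,v_L$ with $\|v_l\|^2\le\delta/10$ and $\sum_lv_l^{\otimes2}=D(s_*)$. Every partial sum of the $v_l^{\otimes2}$ is within $\delta/10$ of the path.

The functions $c_N=\sqrt2\cos(2\pi N\psi_1)$, $N\ge1$, are orthonormal. Hence $\langle c_N,\cdot\rangle\to0$ uniformly on compact subsets of $L^2$. By Lemma A.2 this applies to $\{\pi_{q,t,\chi}:t\ge t'\}$ for each $\chi$ and $t'>0$, and dominated convergence gives $\sup_{t\ge t'}\|T_{q,t}c_N\|_2\to0$. It also applies to $\{c_j-T_{q,t}c_j:0\le t\le1\}$ for each fixed $j$.

Write $\widetilde u=u-T_{q,t}u$, fix $\delta'>0$ and put $t_L=t_+$. For $l=L,\dots,1$ in turn, choose $u_l=c_{N_l}$ with a new and sufficiently large $N_l$, and then a sufficiently small $t_{l-1}\in(0,t_l)$. In this way we can ensure, for all $q$, that

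- $\|T_{q,t}u_l\|_2\le\delta'$ for $t\ge t_l$;
- $|\langle u_l,\widetilde u_j\rangle|\le\delta'$ for all $j>l$ and all $t$;
- $\|\widetilde u_l\|_2\le\delta'$ for $t\le t_{l-1}$.

Let $f=\sum_lv_lu_l$. It is bounded and continuous for every $d_q$, so (A3) holds. Let $t\in[t_{l-1},t_l]$. In $L^2$, we have $\widetilde u_j=u_j+O(\delta')$ for $j<l$ and $\widetilde u_j=O(\delta')$ for $j>l$. Using also the second property,
$$D_{q,t}=\sum_{j<l}v_j^{\otimes2}+\|\widetilde u_l\|_2^2\,v_l^{\otimes2}+O(\delta'),\qquad \|\widetilde u_l\|_2^2\le(1+\sqrt2)^2<6.$$
In the same way, $D_{q,t}=O(\delta')$ for $t\le t_0$, and $D_{q,t_+}=D(s_*)+O(\delta')$. The constants depend only on the $v_l$, so it suffices to take $\delta'$ small. $\square$

**Lemma A.7.** *If $R(D(s))\ge R(D(s_*))$ for all $s$ along an increasing path, then $b(D(s_*))\in\mathcal U$.*

*Proof.* Write $P_s,b_s,M_s$ for the quantities in (7) along the path, and put $P_*=P_{s_*}$ and $\beta_*=b_{s_*}$.

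*Step 1: an energy bound.* For every $y\in\mathbb R^p$, the function
$$s\mapsto\min_\beta\{Q_{D(s)}(\beta)+2y^\top\beta\}=P_s+2y^\top b_s-y^\top M_s^{-1}y$$
is nondecreasing. Apply this to all multiples of $y$ and take the discriminant. For $s<s'$ we get
$$\{y^\top(b_{s'}-b_s)\}^2\le(P_{s'}-P_s)\,y^\top(M_s^{-1}-M_{s'}^{-1})y.$$
Since $P_s$ is continuous and nondecreasing from $0$, it follows that $b_s=x(P_s)$ for a function $x$ on $[0,P_*]$. If $P_*=0$ then $\beta_*=\beta_0\in\mathcal U$, so let $P_*>0$. For every partition $(z_j)$ of $[0,P_*]$, telescoping gives
$$\sum_j\frac{\{y^\top(x(z_{j+1})-x(z_j))\}^2}{z_{j+1}-z_j}\le y^\top B^{-1}y.$$
By the criterion of Riesz (1910), $y^\top x$ is absolutely continuous and $\int(y^\top\dot x)^2$ obeys the same bound. Together with (8) and the hypothesis, this shows that
$$x(0)=\beta_0,\quad x(P_*)=\beta_*,\quad \int_0^{P_*}\dot x^{\otimes2}\preceq B^{-1},\quad F_x(z):=z+\|x(z)\|_\Sigma^2\ge F_*\ \text{ for all }z, \tag{10}$$
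where $F_*=P_*+\|\beta_*\|_\Sigma^2$.

*Step 2: an obstacle problem.* The curves satisfying (10) form a nonempty bounded subset of the Sobolev space $H^1$. This subset is weakly closed, because weak convergence implies uniform convergence and each $\int(y^\top\dot x)^2$ is weakly lower semicontinuous. We may therefore replace $x$ by a minimiser of $\int\|\dot x\|^2$ subject to (10).

Near an interior point where $F_x>F_*$, replace $x$ by its chord on a short interval. This preserves (10), by continuity and Jensen's inequality. It strictly lowers $\int\|\dot x\|^2$ unless $x$ is affine there. Hence $x$ is affine, and $F_x$ is convex, on each component of $\{z\in(0,P_*):F_x(z)>F_*\}$.

At the right end of a component, $F_x$ takes its minimum value $F_*$. By convexity, $F_x$ is nonincreasing on the component. Its value at the left end then exceeds $F_*$, so that end must be $0$. Therefore $F_x$ is nonincreasing on all of $[0,P_*]$, that is, $-2\dot x^\top\Sigma x\ge1$ a.e.

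*Step 3: the product formula.* Put $\Delta=\dot x^{\otimes2}/(-2\dot x^\top\Sigma x)$. Then $\Delta\succeq0$, $\int\Delta\preceq B^{-1}$ and $\dot x=-2\Delta\Sigma x$. Replace $\Delta$ by its averages over $L$ equal intervals $I_l$. The solution started at $\beta_0$ then ends at $e^{-2\Delta_L\Sigma}\cdots e^{-2\Delta_1\Sigma}\beta_0\in\mathcal U$, where $\Delta_l=\int_{I_l}\Delta$. The averages converge to $\Delta$ in $L^1$, so by Gronwall's inequality these endpoints converge to $\beta_*$. $\square$

### A.2 Proof of Theorem 4.1

*Proof of Theorem 4.1(i).* We have $M(D)\succeq B$, and the matrices $D_{q,t}$ form a compact set. By Lemma A.4, a.s. and uniformly in $(q,k)$,
$$\widehat\beta_{q,k}=b(D_{q,k/n})+o(1),\qquad CV(q,k)=R(D_{q,k/n})+o(1). \tag{11}$$
The functions $b(D_{q,t})$ and $R(D_{q,t})$ are continuous in $t$. The set of admissible ratios $k/n$ converges to $[0,t_+]$ in Hausdorff distance. So every limit point of the selected pair $(q,k/n)$ minimises $R(D_{q,t})$, which proves the first claim. At a minimiser, (8) gives $r(b(D_{q,t}))\le R(D_{q,t})\le R(D_{0,0})=r(\beta_0)$. Hence $\mathcal L\subset\mathcal E$. $\square$

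Since Lemma A.4 holds w.o.p., it applies simultaneously to the $n$ samples obtained by deleting one observation. So (11), and with it Theorem 4.1, is unchanged if $\widehat\beta_{q,k}$ is also refitted without the $i$th observation in (5).

*Proof of Theorem 4.1(ii).* If $\Sigma\beta_0=0$, then $\mathcal E=\{\beta_0\}$ and part (i) suffices. Otherwise it is enough to attain each $\beta_*$ with $r(\beta_*)<r(\beta_0)$. Put $y=\beta_*-\beta_0$ and
$$g_j=\sqrt{2\lambda}\cos(2\pi j\psi_2)\quad(j=1,\dots,p),\qquad m=g^\top(y+By/\lambda)+Nu. \tag{12}$$
Here $\lambda>0$, then $u$ (a continuous function of $\psi_1$), then $N\ge0$ will be chosen in that order. Assumption (A3) holds, with $f_q=(0^\top,Nu)^\top$ for $q\ge1$.

Let $q\ge1$. Then $T_{q,t}g=0$. Also, $u-T_{q,t}u$ is $\mathcal G_q$-measurable and hence orthogonal to $g$. Therefore
$$Q_{D_{q,t}}(\beta)=\|\beta-\beta_0\|_B^2+\lambda\|\beta_*-\beta+By/\lambda\|^2+N^2\|u-T_{q,t}u\|_2^2 .$$
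The gradient vanishes at $\beta_*$, and $T_{1,0}u=u$. So
$$b(D_{q,t})=\beta_*\quad(q\ge1),\qquad P(D_{1,0})=\|y\|_B^2+\|By\|^2/\lambda. \tag{13}$$
Choose $\lambda$ so large that $r_*:=R(D_{1,0})=r(\beta_*)+\|By\|^2/\lambda$ is less than $r(\beta_0)$.

It remains to exclude $q=0$. Suppose that $R(D_{0,t})\le r_*$, and put $b=b(D_{0,t})$ and $v=a_b^\top(f-T_{0,t}f)$. By (8), $r(b)\le r_*$ and $\|v\|_2^2\le r_*$. The first-order condition in (7) is $B(b-\beta_0)=\langle g-T_{0,t}g,v\rangle$, so
$$\|B(b-\beta_0)\|\le r_*^{1/2}\|g-T_{0,t}g\|_2 .$$
The left-hand side is bounded away from zero on $\{r\le r_*\}$, while the right-hand side tends to $0$ with $t$. Hence $t\ge t_0$, for some $t_0>0$ which does not depend on $u$ or $N$.

Choose $u$ with $\|u\|_2=1$ and with $\|u\|_1$ so small that $|T_{0,t}u|\le C\|u\|_1/t_0\le1/2$ for all $t\geq t_0$. Then $\|v\|_2\ge N/2-C'$. The constant $C'$ does not depend on $N$, because $g$ is bounded and $b\in\mathcal E$. For large $N$ this contradicts $\|v\|_2^2\le r_*$. So all minimisers have $q\ge1$, and $\widehat\beta_{CV}\to\beta_*$ a.s. by part (i). $\square$

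*Proof of Theorem 4.1(iii).* Since $\mathcal A$ is closed, it is enough to attain
$$\beta_*=e^{-\theta\Delta_L\Sigma}\cdots e^{-\theta\Delta_1\Sigma}\beta_0,\qquad 0<\theta<2,\quad \Delta_l\succeq0,\quad \sum_l\Delta_l\prec B^{-1}.$$
On $[0,L]$ let $\Delta(s)=\Delta_l$ for $l-1<s\le l$. Define $x$, $P$ and $M$ by $x(0)=\beta_0$, $P(0)=0$ and
$$\dot x=-\theta\Delta\Sigma x,\qquad \dot P=\theta^2\|\Sigma x\|_\Delta^2,\qquad M(s)=\Big(B^{-1}-\int_0^s\Delta\Big)^{-1}.$$
Then $x(L)=\beta_*$ and $\dot M=M\Delta M$. Put $Q_s(\beta)=P(s)+\|\beta-x(s)\|^2_{M(s)}$. Differentiation gives
$$\partial_sQ_s(\beta)=\|\theta\Sigma x+M(\beta-x)\|_\Delta^2\ge0 .$$
Hence $Q_s(\beta)-Q_0(\beta)=a_\beta^\top D(s)a_\beta$ for an increasing path $D(s)$. Thus $Q_s=Q_{D(s)}$ and $b(D(s))=x(s)$. By (8),
$$\frac{d}{ds}R(D(s))=-\theta(2-\theta)\|\Sigma x\|_\Delta^2\le0 .$$
If $R(D(s))=R(D(L))$, then $\Delta\Sigma x=0$ a.e. on $[s,L]$, and so $x(s)=\beta_*$. Therefore $b=\beta_*$ at every minimiser of $R$ on the path.

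Apply Lemma A.6 with $\delta\to0$. For each $\delta$, take any matrix $D_{q,t}$ which minimises $R$. Every limit point of these matrices lies on the path. It also satisfies $R\le R(D(L))$, by comparison with $D_{0,t_+}$, and so it has $b=\beta_*$. Hence the sets $\mathcal L$ shrink to $\{\beta_*\}$, and part (i) gives $\beta_*\in\mathcal A$. $\square$

*Proof of Theorem 4.1(iv).* Apply (O) to $u=y^\top f$ for every $y\in\mathbb R^{p+1}$. This shows that $t\mapsto D_{0,t}$ is an increasing path. Stopping it at any minimiser of $R$, Lemma A.7 gives $\mathcal L\subset\mathcal U$ for every $f$. Parts (i) and (iii) complete the proof. $\square$

### A.3 Proof of Theorem 4.4

*Proof of Theorem 4.4(i).* Here $f=gv$ with $v=(1,(1-\kappa)\beta_0)^\top$. For $D=Gv^{\otimes2}$ and $x=G/(B+G)$, formulas (7) and (8) give
$$b(D)=\beta_0(1-\kappa x),\qquad R(D)=\sigma^2+B\beta_0^2\{\kappa^2x+\rho(1-\kappa x)^2\}. \tag{14}$$
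As $t$ varies, $x$ covers the interval $[0,G^*/(B+G^*)]$. The case $\kappa=0$ is trivial. Otherwise the expression in braces is strictly convex in $x$. It has slope $\kappa(\kappa-2\rho)$ at $0$, and it is stationary where $1-\kappa x=\kappa/(2\rho)$. The result follows from Theorem 4.1(i). $\square$

*Proof of Theorem 4.4(ii).* We have $n^{-1}\sum_i(\xi_i+\nu_i)^{\otimes2}=G_{n,k}v^{\otimes2}$. Lemma A.5, with $\delta<\delta_0/2$, shows that $\max_i\|\nu_i\|^2$ and $\|\Xi\|$ are $o(G_n^*)$. So are $1/k$ and, by the law of the iterated logarithm, $\bar S-S_0$. By (9) and Lemma A.4, both $\check S$ and $\widehat S$ equal $S_0+G_{n,k}v^{\otimes2}+o(G_n^*)$, a.s. and uniformly in $k$.

Since $t_+=0$, Lemma A.4 then forces $G_n^*\to0$. The statistics (4) and (5) are smooth functions of $(\widehat S,\check S)$ near $(S_0,S_0)$. By (14), uniformly in $k$,
$$\widehat\beta_{0,k}-\beta_0=-\frac{\kappa\beta_0}{B}G_{n,k}+o(G_n^*),\qquad CV(0,k)=r(\beta_0)-\beta_0^2\kappa(2\rho-\kappa)G_{n,k}+o(G_n^*).$$
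The selected $k$ therefore has $G_{n,k}\sim G_n^*$, and the result follows. $\square$

### A.4 Proof of Theorem 4.5

*Proof of Theorem 4.5(i).* Put $\vartheta(\beta)=\mathrm{pen}(\beta)+\|\beta\|_\Sigma^2$. By (8) and (11), the criterion converges uniformly to $\sigma^2+P(D_{q,t})+\vartheta(b(D_{q,t}))$. As in Theorem 4.1(i), the limit points of the estimator are values of $b(D_{q,t})$ at minimisers of this function. If $\vartheta$ is constant, consistency follows from $P(D)\ge\|b(D)-\beta_0\|_B^2$ and $P(D_{0,0})=0$.

Conversely, take any $\beta_0$ and $\beta_*$, and use (12) with $N=0$. Consistency requires a minimiser with $b=\beta_0$. Since $P\ge0$, (13) gives
$$\vartheta(\beta_0)\le\vartheta(\beta_*)+\|\beta_*-\beta_0\|_B^2+\|B(\beta_*-\beta_0)\|^2/\lambda .$$
Let $\lambda\to\infty$ and exchange the two vectors. Then $|\vartheta(\beta_0)-\vartheta(\beta_*)|\le\|\beta_*-\beta_0\|_B^2$. So $\vartheta$ has zero derivative everywhere and is constant. $\square$

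*Proof of Theorem 4.5(ii).* By (9), $J=\operatorname{tr}\bar S+\Lambda+\operatorname{tr}\Xi$. Lemma A.5 with $\delta=1/8$ gives $\|\Xi\|\le n^{-3/8}\Lambda^{1/2}$. Hence, a.s. for large $n$ and for all $(q,k)$,
$$|J-\operatorname{tr}\bar S-\Lambda|\le\Lambda/2+Cn^{-3/4}. \tag{15}$$
At $(q,k)=(0,k_n^-)$, Lemma A.4 gives $J-\operatorname{tr}\bar S\to0$. By (15), $\ell_n\to0$.

Since $\bar S$ does not depend on $(q,k)$, (15) also gives $\Lambda\le3\ell_n+Cn^{-3/4}$ at the minimiser of $J$. At that point, (9) and Lemma A.4 yield $\widehat S=\bar S+O(\ell_n+n^{-3/4})$. Next,
$$(\bar S_{11}-\Sigma)^{-1}\bar S_{12}-\beta_0=(\bar S_{11}-\Sigma)^{-1}\frac1n\sum_i\zeta_i=B^{-1}\frac1n\sum_i\zeta_i+O\Big(\frac{\log\log n}{n}\Big)\quad a.s.$$
The last step applies the law of the iterated logarithm to $\bar S_{11}$ and to the centred iid vectors $\zeta_i$. The claim follows because (4) is a smooth function of $\widehat S$ near $S_0$. $\square$

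*Proof of Theorem 4.5(iii).* The two limit statements follow from part (ii), the central limit theorem and the Hartman–Wintner theorem. For the last statement, take $q=0$ and $k=k_n$. Lemma A.3 gives $\tau_i\le2k_n/n$, and so $H_i\le C(k_n/n)^{1/s}$. The same lemma then gives
$$\max_i\|\xi_i\|\le C(k_n/n)^{\alpha/s}+n^\delta k_n^{-1/2}.$$
Thus $\ell_n=O(n^{2\delta-2\alpha/(2\alpha+s)})$ a.s. This is $o(n^{-1/2})$ for small $\delta$, because $s<2\alpha$. $\square$
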